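# The sample size required by the Noble–Rajkowski clustering score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the clustering score of Noble and Rajkowski needs $d^{(1/2+o(1))d}$ observations in dimension $d$ before a single cluster can be nearly optimal. For fixed $\varepsilon>0$ and large $d$, every dataset with nonsingular covariance and at most $((\frac12-\varepsilon)d)^{d/2}$ points has a partition into clusters of size $O(d)$ that beats the single cluster by a margin linear in $d$. For $n$ points from one Gaussian, with the score maximised over all partitions and $d\to\infty$, we find a sharp threshold at $n^{2/d}=\frac d2(\ln d-2\ln\ln d-1+o(1))$. Above it, almost all points form one cluster. Below it, provided that $n^{2/d}/d\to\infty$, almost all points lie in clusters of an explicit size smaller than $d^2$.

## 1 Introduction

A score that compares clusterings with different numbers of clusters has to weigh a closer fit against a more complicated description. Noble and Rajkowski (2019) obtained such a score from the leading term of the log posterior in a Bayesian mixture of Gaussians. It is affine invariant and has no tuning parameter. To keep it finite on small clusters, they add to each cluster covariance the covariance of the whole dataset divided by the cluster size. Their derivation fixes the dimension and a partition of the observation space, and lets the sample grow. It does not say how large the sample has to be.

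Without the added matrix, the score is the Gaussian classification likelihood (Symons, 1981), which is also the objective of cross-entropy clustering (Tabor and Spurek, 2014). The closest earlier analysis known to us is by Mozeika and Coolen (2018). They derive the same log-determinant term as a limit of a posterior and compute its finite-sample bias for the true partition. They also observe numerically that optimising over partitions violates the limiting bound when too many clusters are allowed. Rajkowski (2019) studies the exact posterior mode, with known cluster covariance and fixed dimension. We know of no earlier result on the dependence of the required sample size on the dimension.

In this article we show that this dependence is superexponential. The cause is the optimisation over partitions. A cluster has about $d^2/2$ covariance parameters to fit to noise, and the added matrix charges too little for them until the data are extremely dense.

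### 1.1 Contribution and Results

Let $\mathbf x=(x_1,\dots,x_n)$ be points of $\mathbb R^d$. For $I\subset[n]$ let $\bar x_I$ be their mean over $I$, and put
$$S_I=\sum_{i\in I}(x_i-\bar x_I)(x_i-\bar x_I)^\top,\qquad \hat V(I)=S_I/|I|,\qquad \hat V=\hat V([n]).$$
We always assume that $\hat V$ is nonsingular. For a partition $\mathcal I$ of $[n]$ and a positive definite matrix $\Sigma$ let
$$\mathcal D_\Sigma(\mathcal I)=\sum_{I\in\mathcal I}\frac{|I|}{n}\Big(\ln\frac{|I|}{n}-\frac12\ln\det\frac{\Sigma+S_I}{|I|}\Big).\tag{1.1}$$
The Noble–Rajkowski score is $\mathcal D=\mathcal D_{\hat V}$. (Their first formula centres $\hat V(I)$ at the overall mean. We use the cluster mean, as their proofs and derivation do.) The *gain* of $\mathcal I$ is $\mathcal G(\mathcal I)=\mathcal D(\mathcal I)-\mathcal D(\{[n]\})$, and $\mathcal G^*$ is the largest gain over all partitions.

The first result makes no distributional assumption.

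**Theorem 1.1.** *Fix $\varepsilon\in(0,\frac12)$ and let $d$ be sufficiently large. If $n\le((\frac12-\varepsilon)d)^{d/2}$, then every dataset has a partition into clusters of size at most $\lceil d/\varepsilon\rceil$ whose gain is at least $\varepsilon^2d/10$.*

The second result concerns data that come from a single Gaussian. Put
$$\tau=\frac{n^{2/d}}{d},\qquad \tau^*=\frac{\ln d-2\ln\ln d-1}{2},\qquad m_*(\tau)=d\tau e^{2\tau+1},\qquad \Phi(\tau)=\frac{d^2}{4m_*(\tau)}.$$
The function $\Phi$ is decreasing, and $\Phi(\tau^*)=(\frac12+o(1))\ln d$.

**Theorem 1.2.** *Let $X_1,\dots,X_n$ be an independent sample from a nondegenerate Gaussian distribution on $\mathbb R^d$, where $d\to\infty$ and $n=n(d)>d$. Fix $\varepsilon>0$ and $\delta\in(0,\frac14)$.*

*(a) If $\tau\le\tau^*-\varepsilon$, then $\mathcal G^*\to\infty$ in probability.*

*(b) If $\tau\le\tau^*-\varepsilon$ and $\tau\to\infty$, then*
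$$\mathcal G^*=(1+o_P(1))\big(\Phi(\tau)-\tfrac12\ln d\big).$$
*With probability tending to one, every maximiser of $\mathcal D$ puts at least $(1-\delta)n$ points in clusters with sizes between $(1-\delta)m_*(\tau)$ and $(1+\delta)m_*(\tau)$.*

*(c) If $\tau\ge\tau^*+\varepsilon$, then $\mathcal G^*\to0$ in probability. With probability tending to one, every maximiser of $\mathcal D$ has a cluster with more than $(1-\delta)n$ points.*

Thus the typical cluster size jumps at the threshold from about $d^2/(2\ln d)$ to about $n$. The two theorems together show that the least $n$ for which *some* dataset has $\mathcal G^*\le1$ is $d^{(1/2+o(1))d}$. In Section 4 we show that, on Gaussian data, the corresponding gain of the exact normalised log posterior already tends to zero when $n\gg d^2\ln d$.

## 2 The score on arbitrary datasets

### 2.1 Basic properties

**Notation.** We write $\mathrm{Id}$ for the identity matrix, $\preceq$ for the Löwner order, and $(m)_k=m(m-1)\cdots(m-k+1)$. The *score of a cluster* is the expression in parentheses in (1.1).

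An invertible affine map of the data, with $\Sigma$ transformed as a covariance, adds the same constant to the score of every cluster. In particular, it preserves $\mathcal G$. We often use the fact that $S_I\preceq\sum_{i\in I}(x_i-c)(x_i-c)^\top$ for every $c\in\mathbb R^d$.

The effect that we study is visible in moderate dimensions.

**Property 2.1.** *Every partition $\mathcal I$ into clusters of equal size $m\ge2$ satisfies*
$$\mathcal G(\mathcal I)\ge\Big(\frac d2+1\Big)\ln m-\frac{m-1}2\ln\Big(1+\frac{md}{m-1}\Big)-\ln n.$$
*Every partition into clusters of sizes 2 and 3 satisfies $\mathcal G(\mathcal I)\ge\frac d2\ln2-\ln(1+\frac{3d}2)-\ln n$.*

*Proof.* Assume that $\hat V=\mathrm{Id}$. Then $\mathcal D(\{[n]\})\le0$ and $\sum_I\operatorname{tr}S_I\le nd$. If $|I|\le m$, then $S_I$ has rank at most $m-1$, so
$$\ln\det(\mathrm{Id}+S_I)\le(m-1)\ln\Big(1+\frac{\operatorname{tr}S_I}{m-1}\Big).$$
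Since $\sum_I\frac{|I|}n\operatorname{tr}S_I\le md$, both claims follow from Jensen's inequality, the second with $m=3$. ∎

For example, if $d=50$ and $n\le10^{18}$, then every division of any dataset into groups of 13 beats the single cluster.

### 2.2 Splitting a cluster

We prove a stronger form of Theorem 1.1, which applies to a cluster in any partition and to other choices of $\Sigma$.

**Proposition 2.2.** *Fix $\varepsilon\in(0,\frac12)$ and let $d$ be sufficiently large. Suppose that a cluster $J$ and a number $\kappa\ge1$ satisfy*
$$|J|\ge d^{13},\qquad \Sigma\preceq\kappa\hat V(J),\qquad \kappa|J|^{2/d}\le(\tfrac12-\varepsilon)d.$$
*Then $J$ can be split into clusters of size at most $m=\lceil d/\varepsilon\rceil$ so that $\mathcal D_\Sigma$ increases by at least $\frac{\varepsilon^2d}{10}\cdot\frac{|J|}{n}$.*

*Proof of Theorem 1.1.* For $n\ge d^{13}$ take $J=[n]$, $\Sigma=\hat V$ and $\kappa=1$. For $n<d^{13}$ use the second part of Property 2.1. ∎

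The proof of the proposition first confines the points to small balls and then averages, in the spirit of the Elias bound for codes. The averaging uses the classical Cauchy–Binet formula for an expected determinant.

**Lemma 2.3.** *Let $z_1,\dots,z_N\in\mathbb R^d$ have norms at most $r$, where $N\ge d^2$ and $2\le d\le m\le N$. If $I$ is a uniformly random $m$-subset of $[N]$, then*
$$\mathbb E\det\Big(\kappa\,\mathrm{Id}+\sum_{i\in I}z_iz_i^\top\Big)\le e^{1-\frac{d(d-1)}{2m}}\Big(\kappa e^{d/m}+\frac{mr^2}d\Big)^d.$$

*Proof.* Let $e_k$ be the $k$-th elementary symmetric function of the eigenvalues of $\sum_{i\le N}z_iz_i^\top$. By Cauchy–Binet, $e_k$ is the sum of the Gram determinants of all $k$-subsets of the vectors. Hence the expectation equals
$$\sum_{k=0}^d\kappa^{d-k}\frac{(m)_k}{(N)_k}e_k.$$
Maclaurin's inequality gives $e_k\le\binom dk(Nr^2/d)^k$. Also $N^k/(N)_k\le e^{k^2/N}\le e$, and
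$$(m)_k\le m^ke^{-k(k-1)/2m}\le m^ke^{-d(d-1)/2m}e^{d(d-k)/m}.$$
The binomial theorem completes the proof. ∎

*Proof of Proposition 2.2.* Choose coordinates with $\bar x_J=0$ and $\hat V(J)=\mathrm{Id}$. The score of $J$ is then at most $\ln(|J|/n)$. We may therefore assume that $J=[n]$ and look for a partition with $\mathcal D_{\kappa\mathrm{Id}}\ge\varepsilon^2d/10$. Put $t=n^{2/d}$, and define $\sigma<1$ by $\sigma^d=d^{12}/n$. Then $t\sigma^2=1+O(\ln d/d)$.

Let $r_i$ be the least number of the form $(1+1/d)^j$, with $j\ge0$ an integer, that is at least $\|x_i\|$. The mean of the $r_i^2$ is at most $d+4$. Since $\|x_i\|^2\le nd$ and $n\le d^{d/2}$, the $r_i$ take $O(d^2\ln d)$ values.

By Rogers (1963), for $d\ge9$ a ball of radius $R>1$ can be covered by $Cd^{5/2}R^d$ unit balls, where $C$ is absolute. For each value $r$, divide the points with $r_i=r$ into cells using such a covering by balls of radius $\sigma r$. There are at most $n/d^7$ cells in total.

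Split each cell with at least $d^2$ points at random into blocks of size $m$ and a remainder of fewer than $m$ points. Make all points outside the blocks singletons. There are at most $n/d^5$ singletons, each with score $-\frac d2\ln(\kappa t)\ge-d\ln d$, so their contribution is at least $-o(1)$.

Apply Lemma 2.3 to the positions relative to the centres of the balls. By Jensen's inequality, the expected average score of the blocks is at least
$$-\frac d2\ln t+\frac{d(d-1)}{4m}-\frac d2\ln\Big(\frac{\kappa e^{d/m}}m+\sigma^2\big(1+O(1/d)\big)\Big)-\frac12
\ \ge\ \frac{d^2}{2m}\Big(\frac12-\frac{\kappa t}{d}e^{d/m}\Big)-O(\ln d).$$
Since $(1-2\varepsilon)e^{\varepsilon}\le e^{-\varepsilon}\le1-\varepsilon/2$, this is at least $(1-o(1))\varepsilon^2d/8$. Some outcome of the random splitting does at least as well as the expectation. ∎

**Example 2.4.** Suppose that the data consist of two groups of equal size with a common nonsingular empirical covariance, at Mahalanobis distance $\Delta$. The gain of this partition is at most $\frac12\ln(1+\Delta^2/4)$. In the range of Theorem 1.1 it cannot maximise the score unless $\Delta$ is exponentially large in $d$.

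## 3 Gaussian samples

### 3.1 The threshold

By invariance we take $X_i\sim\mathcal N(0,\mathrm{Id})$, with density $\varphi$.

**Notation.** We write $t=n^{2/d}=d\tau$. "With high probability" means with probability tending to one as $d\to\infty$. Error terms are uniform over clusters, and inequalities are asserted for large $d$. For nonempty $I\subset[n]$ let
$$b(I)=\ln\frac{|I|}n+\frac1{2|I|}\sum_{i\in I}(\|X_i\|^2-d),\qquad \gamma(I)=b(I)-\frac12\ln\det\frac{\mathrm{Id}+S_I}{|I|}.$$

Suppose that $\tau\ge\frac14$. By Chebyshev's inequality, with high probability both $\|\hat V-\mathrm{Id}\|$ and $|\frac1n\sum_i\|X_i\|^2-d|$ are at most $n^{-1/4}$. Replacing $\hat V$ by $\mathrm{Id}$ then changes the score of each cluster by $O(dn^{-1/4})$, and $\mathcal D(\{[n]\})=o(1)$. So, uniformly over all partitions,
$$\mathcal G(\mathcal I)=\sum_{I\in\mathcal I}\frac{|I|}n\gamma(I)+o(1).\tag{3.1}$$

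The lower bound on $\mathcal G^*$ comes from the following construction.

**Proposition 3.1.** *Let $\frac14\le\tau\le\bar\tau\le\tau^*$, with $\bar\tau\to\infty$. With high probability there are disjoint sets $I$ of size $\lfloor m_*(\bar\tau)\rfloor$ that cover $(1-o(1))n$ points and satisfy*
$$\gamma(I)\ge(1-o(1))\Phi(\bar\tau)-\tfrac12\ln d-O(\ln\ln d).$$

For the upper bounds, call $I$ *small* if $|I|\le t^5$, and *large* otherwise. Call a small set *exceptional* if it contains a point of norm greater than $\sqrt d+\sqrt{20\ln t}$.

**Proposition 3.2.** *Let $\tau\to\infty$. With high probability every large $I$ satisfies $\gamma(I)\le o(1)$. If also $|I|\le(1-\delta)n$, then $\gamma(I)\le-c$, where $c>0$ depends only on $\delta$.*

**Proposition 3.3.** *Let $\tau\to\infty$, and put $t_0=\min(t^{1-2/\sqrt d},d\ln d)$ and $\tau_0=t_0/d$. With high probability, every small, non-exceptional $I$ with $\gamma(I)\ge-1$ satisfies*
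$$\gamma(I)\le(1+o(1))\,\Phi(\tau_0)\frac{1+\ln w}{w}-\tfrac12\ln d+O(\ln\ln d),\qquad w=(1+o(1))\frac{|I|+t_0}{m_*(\tau_0)}.$$

Note that $(1+\ln w)/w$ increases up to its maximum $1$ at $w=1$ and decreases afterwards.

*Proof of Theorem 1.2.* (a) Passing to subsequences, we may assume that either $\tau\le\frac14$ throughout or $\tau>\frac14$ throughout. The first case follows from Theorem 1.1.

In the second case apply Proposition 3.1, and collect any uncovered points into one cluster $J$. From $\ln\det A\le\operatorname{tr}A-d$ we get $\gamma(J)\ge\ln(|J|/n)-d/(2|J|)$, so $J$ contributes at least $-1$ to (3.1). If $\bar\tau\le\tau^*-\varepsilon$, then $\Phi(\bar\tau)\ge(e^{2\varepsilon}-o(1))\frac12\ln d$. Hence with high probability
$$\mathcal G^*\ge(1-o(1))\big(\Phi(\bar\tau)-\tfrac12\ln d\big).\tag{3.2}$$
The choice $\bar\tau=\tau^*-\varepsilon$ proves (a).

In (b) and (c) the exceptional clusters are negligible. Indeed, Gaussian concentration gives $\mathbb P(\|X_i\|>\sqrt d+\sqrt{20\ln t})\le t^{-10}$. So with high probability there are at most $nt^{-9}$ such points, and the exceptional clusters of any partition contain at most $nt^{-4}$ points. Also with high probability $\max_i\|X_i\|^2=O(d\ln t)$, which gives $\gamma(I)\le O(d\ln t)$ for small $I$. Since $t\ge d$, these clusters contribute at most $o(1)$ to (3.1).

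(b) Here $\tau_0=\tau-o(1)$ and $t_0=o(m_*(\tau))$. Put $A=\Phi(\tau)-\frac12\ln d$, which is at least a fixed positive multiple of $\Phi(\tau)$. By Propositions 3.2 and 3.3, every non-exceptional cluster has $\gamma(I)\le(1+o(1))A$. If its size is outside the stated interval, then $\gamma(I)\le(1-c')A$ with $c'=c'(\delta)>0$. Comparing (3.1) with (3.2) for $\bar\tau=\tau$ proves both claims.

(c) Here $\tau_0\ge\tau^*+\varepsilon-o(1)$, so $\Phi(\tau_0)\le(e^{-2\varepsilon}+o(1))\frac12\ln d$. The bound of Proposition 3.3 tends to $-\infty$, so every small, non-exceptional set has $\gamma(I)<-1$. With Proposition 3.2 this gives $\mathcal G^*\le o(1)$. A partition with no cluster larger than $(1-\delta)n$ has gain at most $-\min(c,1)+o(1)$. It cannot be a maximiser, since $\mathcal G^*\ge0$. ∎

### 3.2 Auxiliary results: the construction

We grow a cluster one point at a time. Each new point is taken from an ellipsoid of fixed volume, shaped by the points chosen so far. We first analyse this process in isolation, and then find many copies of it in the sample. For spherical clusters, a related logarithmic gain from choosing close subsets of a Poisson process appears in the multiple packing bounds of Zhang and Vatedka (2021).

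**Notation.** Let $p=d-1$, and let $\omega_p$ be the volume of the unit ball of $\mathbb R^p$. Put $m=\lfloor m_*(\bar\tau)\rfloor$, so that $m/d\to\infty$ and $m=o(d^2)$. Let $\xi_1,\xi_2,\dots$ be independent and uniform in that ball. Starting from $M_0=(\bar\tau+d^{-1/3})\mathrm{Id}$, define
$$u_j=(\det M_j)^{1/p},\qquad Z_{j+1}=(M_j/u_j)^{1/2}\xi_{j+1},\qquad M_{j+1}=M_j+Z_{j+1}Z_{j+1}^\top.$$
Given the past, $Z_{j+1}$ is uniform on an ellipsoid of volume $\omega_p$.

**Lemma 3.4.** *We always have $u_m\le\frac md-\frac12+o(1)$. With high probability, $\max_{j\le m}\|Z_j\|^2\le\ln^3d$.*

*Proof.* Put $v_j=\|\xi_{j+1}\|^2/u_j\le1/u_j\le1$. The matrix determinant lemma gives $u_{j+1}=u_j(1+v_j)^{1/p}$. Since $u\ln(1+1/u)\le1-\frac1{2(u+1)}$, we obtain
$$u_{j+1}-u_j\le\frac{e^{1/p}}p\Big(1-\frac1{2(u_j+1)}\Big).$$
The function $H(u)=u+\frac12\ln(1+u)$ is concave, with $H'(u)=1+\frac1{2(u+1)}$. Hence $H(u_{j+1})-H(u_j)\le e^{1/p}/p$. Using $m=o(d^2)$ and $\ln(m/d)=\ln\bar\tau+2\bar\tau+1+o(1)$, we get
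$$H(u_m)\le\frac md+\bar\tau+\frac12\ln\bar\tau+o(1)=H\Big(\frac md-\frac12\Big)+o(1).$$
As $H'\ge1$, the first claim follows.

Now condition on all the norms $\|\xi_j\|$, which determine the $u_j$ and $v_j$. Let $\rho_j=\operatorname{tr}M_j/(pu_j)$, so that $\rho_0=1$. The conditional expectation of $\rho_{j+1}/\rho_j$ given the past is
$$(1+v_j/p)(1+v_j)^{-1/p}\in[1,e^{v_j^2/2p}].$$
Moreover, $1/u_j-1/u_{j+1}\ge v_j/(4pu_j)\ge v_j^2/(4p)$, so $\sum_jv_j^2/(2p)\le2$. Thus $\rho_j$ is a submartingale with mean at most $e^2$. By Doob's inequality, $\max_{j\le m}\rho_j\le\ln d$ with high probability.

In an eigenbasis of $M_j$, we have $\|Z_{j+1}\|^2\le p\rho_j\max_k\xi_{j+1,k}^2$. Given the past, each $p\xi_{j+1,k}^2$ exceeds $\ln^2d$ with probability at most $2e^{-(\ln^2d)/2}$. A union bound over $pm\le d^3$ coordinates finishes the proof. ∎

The next lemma is a sequential version of the soft covering argument of Wyner (1975). Densities are taken with respect to the uniform probability measure on the unit sphere of $\mathbb R^d$.

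**Lemma 3.5.** *Let $(U_j)_{j\ge1}$ be an adapted process on the sphere. Suppose that each $U_j$ is uniformly distributed, and that its conditional density given the past is at most $B$. Put $\eta=1/\ln d$ and $K=\lfloor(1-2\eta)N/m\rfloor$, and assume that $K\ge B\ln^4d$.*

*Then $K$ independent copies of the process can be coupled with $N$ independent uniform points as follows. Apart from an expected number $o(K)$ of copies, the first $m$ terms of each copy occur among the $N$ points, and different terms use different indices.*

*Proof.* We generate the $N$ points in order. At step $i$ draw a fresh label, equal to $0$ with probability $\eta$ and otherwise uniform on $[K]$. If the label is $k\ge1$, propose the next unused term of copy $k$. This term is used up whether or not it is accepted.

Given the past, the proposal has the sub-probability density
$$f_i=\frac{1-\eta}K\sum_{k=1}^Kq_k,$$
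where $q_k$ is the conditional density of the next term of copy $k$. Accept a proposal $y$ as the $i$-th point with probability $\min(1,1/f_i(y))$. If the label is $0$ or the proposal is rejected, draw the point from the density proportional to $(1-f_i)_+$. The $i$-th point is then uniform given the past, so the points are independent and uniform.

Condition on the earlier labels. For almost every $y$, the variables $q_k(y)$ are independent, lie in $[0,B]$ and have mean $1$. Hence $\mathbb Ef_i(y)^2\le2$, and Chernoff's bound gives $\mathbb P(f_i(y)>1)\le e^{-\eta^2K/3B}$. By Cauchy–Schwarz, the probability of a rejection at step $i$ is
$$\mathbb E\int(f_i-1)_+\le\sqrt2\,e^{-(\ln^2d)/6}.$$
Since $N/K\le2m\le d^2$, the expected number of rejections is $o(K)$.

Finally, the number of occurrences of a label $k\ge1$ is binomial with mean at least $(1+\eta)m$. It is at least $m$ with high probability, because $\eta^2m\to\infty$. ∎

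*Proof of Proposition 3.1.* Condition on the norms $R_i=\|X_i\|$. The directions of the points remain independent and uniform. With high probability all but $o(n)$ points lie in the shells $k-1<R_i^2\le k$, where $k$ is an integer and $|k-d|\le\sqrt d\ln d$. Cut each of these shells into groups of size
$$N=\lfloor n/(\sqrt d\ln^2d)\rfloor.$$
The remainders contain $o(n)$ points. It suffices to cover an expected fraction $1-o(1)$ of each group, and then to apply Markov's inequality.

Fix a group in shell $k$, and define $a>0$ by $a^p=md\ln^7d/n$. Then $1/(ka^2)=\tau(1+O(\ln d/\sqrt d))$, so
$$\tfrac15\le1/(ka^2)\le u_0.\tag{3.3}$$
Let $O$ be an independent Haar orthogonal matrix, known at time $0$, and put
$$U_j=O\Big(aZ_j,\sqrt{1-a^2\|Z_j\|^2}\Big).$$
If $a\|Z_j\|>1$, let $U_j$ be an independent uniform point instead. Each $U_j$ is uniform. The map $Z_j\mapsto U_j$ multiplies $p$-dimensional volume by at least $a^p$. So the conditional density of $U_j$ is at most
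$$B=1+\frac{d\,\omega_d}{\omega_pa^p}\le\frac{4n}{m\sqrt d\ln^7d}.$$
Thus Lemma 3.5 applies. With Lemma 3.4, it covers an expected fraction $1-o(1)$ of the group by disjoint sets $I$ of the following form. The points of $I$ are $R_jU_j$, $j\le m$, for a copy of the process with $\max_{j\le m}\|Z_j\|^2\le\ln^3d$. Here we have renumbered the radii.

Rotate such a set by $O^{-1}$ and measure its scatter from the point $(0,\sqrt k)$. The first $p$ coordinates of the $j$-th point are $R_jaZ_j$, and (3.3) gives
$$\mathrm{Id}+\sum_jR_j^2a^2Z_jZ_j^\top\preceq ka^2M_m.$$
The last coordinate differs from $\sqrt k$ by at most $(1+ka^2\|Z_j\|^2)/\sqrt k=O(\ln^3d/\sqrt d)$. Fischer's determinant inequality therefore yields
$$\det(\mathrm{Id}+S_I)\le(ka^2u_m)^p\cdot\frac md\ln^7d.$$
Substitute the value of $a^p$, and use $\frac p2\ln\frac kd\le\frac{k-d}2+o(1)$. This gives
$$\gamma(I)\ge-\frac p2\ln\frac{du_m}m-\frac12\ln d-O(\ln\ln d).$$
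By Lemma 3.4 the first term is at least $(1-o(1))d^2/(4m)=(1-o(1))\Phi(\bar\tau)$. ∎

### 3.3 Auxiliary results: the upper bounds

**Notation.** For $\theta=(\mu,W)$, let $g_\theta$ be the density of $\mathcal N(\mu,W^{-1})$. For $m\le n$ put
$$y(x)=y_{m,\theta}(x)=\ln\frac{m\,g_\theta(x)}{n\,\varphi(x)},$$
and let $Y=y(X)$ with $X\sim g_\theta$. Let $\sigma_k$ be the eigenvalues of $W^{-1}$, and let $\mu_k$ be the coordinates of $\mu$ in the corresponding basis. With independent standard normal $\zeta_k$, we can write
$$Y=\ln\frac mn+\frac12\sum_{k=1}^d\Big(\mu_k^2-\ln\sigma_k+2\mu_k\sqrt{\sigma_k}\,\zeta_k+(\sigma_k-1)\zeta_k^2\Big).\tag{3.4}$$
If $|I|=m$ and $S'=\sum_{i\in I}(X_i-\mu)(X_i-\mu)^\top$, then
$$\sum_{i\in I}y(X_i)=m\,b(I)+\frac{md}2+\frac m2\ln\det W-\frac12\operatorname{tr}(WS').\tag{3.5}$$
Put $W_I=m(\mathrm{Id}+S_I)^{-1}$. At $\theta=(\bar X_I,W_I)$, the sum (3.5) equals $m\gamma(I)+\frac12\operatorname{tr}W_I$, and so it is at least $m\gamma(I)$.

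**Lemma 3.6.** *For fixed $m$ and $\theta$, and for $\lambda\in(0,1)$ and $s\in\mathbb R$,*
$$\mathbb E\max_{|I|=m}\exp\Big(\lambda\sum_{i\in I}y(X_i)\Big)\le\exp\Big(\lambda ms+m\,\mathbb E\big[e^{-Y}(e^{\lambda(Y-s)_+}-1)\big]\Big).$$

*Proof.* Every sum on the left is at most $ms+\sum_{i\le n}(y(X_i)-s)_+$. Now use independence, the inequality $1+v\le e^v$, and the identity $n\varphi=me^{-y}g_\theta$. ∎

*Proof of Proposition 3.2.* With high probability $\max_i\|X_i\|^2\le n-1$, and then all eigenvalues of every $W_I$ lie in $[1/n,n]$. Round the entries of $(\bar X_I,W_I)$ to multiples of $n^{-10}$. This preserves positive definiteness and changes (3.5) by at most $1$. The rounded parameters belong to a deterministic set of size $\exp(O(d^2\ln n))$.

Apply Lemma 3.6 with $s=-1$ and $\lambda=d^{-1/2}$. Uniformly in $y\in\mathbb R$,
$$\lambda^{-1}e^{-y}(e^{\lambda(y+1)_+}-1)=h(y)+o(1),\qquad h(y)=(1+y)_+e^{-y}.$$
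For $m>t^5$ we have $d^2\ln n/(\lambda m)=o(1)$. Markov's inequality and a union bound over $m$ and the rounded parameters show that, with high probability, every large $I$ satisfies
$$\gamma(I)\le\mathbb Eh(Y)-1+o(1).\tag{3.6}$$
Here $Y$ corresponds to $m=|I|$ and the rounded parameter of $I$. Since $h\le1$, the first claim follows.

Suppose now that $m\le(1-\delta)n$. By (3.4),
$$\operatorname{Var}Y=\sum_k\Big(\tfrac12(\sigma_k-1)^2+\sigma_k\mu_k^2\Big).$$
If this is less than $\delta/2\le\frac18$, then $|\sigma_k-1|\le\frac12$ for all $k$, and consequently
$$\mathbb EY=\ln\frac mn+\frac12\sum_k(\mu_k^2+\sigma_k-1-\ln\sigma_k)\le-\delta+\operatorname{Var}Y\le-\frac\delta2.$$
So in every case $\mathbb EY^2\ge\delta^2/4$. A polynomial of degree two in Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality now gives $\mathbb P(|Y|\ge\delta/4)\ge1/144$. As $\sup_{|y|\ge\delta/4}h(y)<1$, the second claim follows from (3.6). ∎

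For small sets a union bound over $W$ loses too much. We integrate over $W$ against a Wishart distribution instead, as in PAC-Bayesian bounds (Catoni, 2007). Let
$$\mathcal Z(\nu)=2^{\nu d/2}\Gamma_d(\nu/2)$$
be the normalising constant of the Wishart density, where $\Gamma_d$ is the multivariate Gamma function. The digamma function satisfies $\psi(x)\ge\ln(x-\frac12)$ for $x>\frac12$. Hence, for $\nu>d$,
$$(\ln\mathcal Z)'(\nu)\ge\frac12\sum_{j=1}^d\ln(\nu-j).\tag{3.7}$$
For $\nu\ge2d$ the right side is at least $\frac d2\ln\nu-\frac{d(d+1)}{4\nu}-\frac{d^3}{2\nu^2}$.

*Proof of Proposition 3.3.* Note that $\tau_0\to\infty$ and $\tau_0\le\ln d$. Put $\lambda=1-1/\ln^2d$ and $s=-\frac12\ln d+2\ln\ln d$.

*Step 1: a uniform bound on an integral.* Let $\mathcal W$ be the set of positive definite matrices with at least $d/10$ eigenvalues greater than or equal to $2$. For $W\in\mathcal W$ and any $\mu$, (3.4) gives
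$$|\mathbb Ee^{ivY}|\le(1+v^2/4)^{-d/40}.$$
By Fourier inversion, $Y$ has density at most $C/\sqrt d$, with $C$ absolute. The expectation on the right side of Lemma 3.6 is then at most $Cd^{-1/2}e^{-s}/(1-\lambda)=C$. So the bound in that lemma is at most $e^{-\lambda m\Lambda}$, where
$$\Lambda=-s-C/\lambda=\tfrac12\ln d-O(\ln\ln d).$$

Let $\pi$ be the Wishart distribution with $\lambda t_0$ degrees of freedom and scale matrix $\lambda^{-1}\mathrm{Id}$. There are at most $t^{13d}$ pairs $(m,\mu)$ with $m\le t^5$, $\mu\in t^{-10}\mathbb Z^d$ and $\|\mu\|\le t$. By Fubini's theorem and Markov's inequality, with high probability all these pairs and all sets $I$ of size $m$ satisfy
$$\int_{\mathcal W}\exp\Big(\lambda\sum_{i\in I}y_{m,(\mu,W)}(X_i)\Big)d\pi(W)\le e^{-\lambda m\Lambda}\,t^{14d}.\tag{3.8}$$

*Step 2: removing the restriction to $\mathcal W$.* Fix a small, non-exceptional $I$ with $\gamma(I)\ge-1$. Put $m=|I|$ and $L=m+t_0$, and define $t_I$ by $b(I)=-\frac d2\ln t_I$. The bounds on $m$ and on the norms of the points give
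$$b(I)\le-\tfrac d2\ln t+15\ln t+\sqrt{20d\ln t}.$$
Therefore
$$\ln t_I\ge(1-d^{-1/2})\ln t,\qquad \ln(t_I/t_0)\ge d^{-1/2}\ln t.\tag{3.9}$$
Let $\mu$ be a grid point nearest to $\bar X_I$. Then $\|\mu\|\le t$ and $\mathrm{Id}+S'\preceq(1+t^{-14})(\mathrm{Id}+S_I)$.

By (3.5), the probability measure proportional to the integrand of (3.8) times $\pi$ is the law of
$$W=\lambda^{-1}(\mathrm{Id}+S')^{-1/2}W_0(\mathrm{Id}+S')^{-1/2},$$
where $W_0$ is standard Wishart with $\lambda L$ degrees of freedom. Since $\lambda L/d\to\infty$, we have $W_0\succeq\frac12\lambda L\,\mathrm{Id}$ with probability at least $\frac12$. Indeed, $W_0$ dominates in the Löwner order a Wishart matrix with $\lfloor\lambda L\rfloor-d$ degrees of freedom, to which the usual bound on the least singular value of a Gaussian matrix applies. On this event $W\succeq W_I/4$.

The eigenvalues of $W_I$ are at most $m\le t^5$, while
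$$\ln\det W_I=2\gamma(I)+d\ln t_I\ge\tfrac34d\ln t-2.$$
So at least $d/10$ of them are at least $8$, and $W\succeq W_I/4$ implies $W\in\mathcal W$. Hence the integral over all $W$ is at most twice the integral in (3.8).

*Step 3: evaluation.* The integral over all $W$ equals
$$e^{\lambda m(b(I)+d/2)}\,\lambda^{-\lambda md/2}\,\frac{\mathcal Z(\lambda L)}{\mathcal Z(\lambda t_0)}\,\det(\mathrm{Id}+S')^{-\lambda L/2}.$$
Integrate (3.7) from $\lambda t_0$ to $\lambda L$, and substitute
$$\tfrac12\ln\det(\mathrm{Id}+S_I)=b(I)+\tfrac d2\ln m-\gamma(I).$$
The logarithm of the integral is then seen to be at least
$$\lambda\Big(L\gamma(I)+\frac{dL}2\ln\frac Lm+\frac{dt_0}2\ln\frac{t_I}{t_0}\Big)-\frac{d(d+1)}4\ln\frac L{t_0}-\frac{d^3}{2\lambda t_0}-o(1).$$
By (3.8) and Step 2, it is at most $-\lambda m\Lambda+14d\ln t+\ln2$.

By (3.9), the term containing $t_I$ is at least $\frac\lambda2d^{3/2}\ln t$, which absorbs $14d\ln t+O(1)$. Further, $L\ln(L/m)\ge t_0$, and both $d^3/t_0$ and $t_0\Lambda$ are $o(d^2)$. We conclude that
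$$\gamma(I)+\Lambda\le\frac{d^2}{4L}\Big((1+\beta)\ln\frac L{t_0}-2\tau_0+o(1)\Big),\qquad \beta=\frac{d+1}{\lambda d}-1=O\Big(\frac1{\ln^2d}\Big).$$
Finally, $\ln(L/t_0)=2\tau_0+1+\ln(L/m_*(\tau_0))$ and $\beta\tau_0=o(1)$. So the expression in parentheses equals $(1+\beta)(1+\ln w)$ with $w=(1+o(1))L/m_*(\tau_0)$. This proves the proposition. ∎

## 4 The exact posterior

The score stands in for $1/n$ times the log posterior. We now check that the exact quantity does not have the same defect. Take the model of Noble and Rajkowski with the Chinese Restaurant Process of parameter $1$, and with Normal-inverse-Wishart hyperparameters $\mu_0=0$, $\Sigma_0=\mathrm{Id}$ and $\eta_0=\kappa_0=1$ in their notation. Write $\Pi(\cdot\mid X)$ for the posterior on partitions.

**Proposition 4.1.** *If $X_1,\dots,X_n$ are independent $\mathcal N(0,\mathrm{Id})$ variables and $n>d\to\infty$, then with high probability*
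$$\max_{\mathcal I}\frac1n\ln\frac{\Pi(\mathcal I\mid X)}{\Pi(\{[n]\}\mid X)}=O\Big(\frac{d^2\ln n}n\Big).$$

*Proof.* The unnormalised posterior weights add up to the marginal density of the data. By Markov's inequality, with probability at least $1-1/n$ each weight is at most $n\prod_i\varphi(X_i)$.

By conjugacy, the weight of the single cluster is
$$\frac1n(2\pi)^{-nd/2}(n+1)^{-d/2}\,\frac{\mathcal Z(d+2+n)}{\mathcal Z(d+2)}\,(\det T)^{-(d+2+n)/2},$$
where $\mathrm{Id}\preceq T\preceq\mathrm{Id}+\sum_iX_iX_i^\top$. By (3.7), the logarithm of the ratio of the $\mathcal Z$'s is at least $\frac d2(n\ln n-n)$. Also
$$n\ln\det T\le nd\ln n-nd+\operatorname{tr}T,$$
and with high probability $\ln\det T\le d\ln(2n)$. So this weight is at least $e^{-O(d^2\ln n)}\prod_i\varphi(X_i)$. ∎

## 5 Discussion

The limit from which the score is derived concerns one partition of the observation space in a fixed dimension. Our results show how far it can be extended to a comparison of all partitions of the data. On a Gaussian sample, the spurious gain of the exact normalised log posterior vanishes once $n\gg d^2\ln d$, while that of the score persists up to $n=d^{(1/2+o(1))d}$. A moderate increase of the added matrix does not remove the difficulty. By Proposition 2.2, with $\Sigma=d^{1-c}\hat V$ for fixed $c\in(0,1)$ and large $d$, the single cluster is still beaten on every dataset with $d^{13}\le n\le(d^c/4)^{d/2}$.

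The two theorems concern the maximum over all partitions. A short list of candidates, such as a few $K$-means solutions, need not contain the partitions that we construct. Property 2.1 does, however, apply to any list that contains a partition into small clusters of equal size.

Two questions remain. We have not determined the typical cluster size for Gaussian samples when $n^{2/d}/d$ stays bounded. Also, the bound for arbitrary datasets and the Gaussian threshold agree to first order in $\ln n$, but differ by a factor of order $\ln d$ in $n^{2/d}$. We do not know whether a specially arranged dataset can have $\mathcal G^*\le1$ with $n^{2/d}=O(d)$.
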